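\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[ruled,noline]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\nin}{N^{\mathrm{in}}}
\newcommand{\nout}{N^{\mathrm{out}}}
\newcommand{\KL}{\mathrm{KL}}

\title{Online Learning with Feedback Graphs: \\ A Short Proof by Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alon, Cesa-Bianchi, Dekel and Koren proved that the minimax regret of online learning with a feedback graph is $\widetilde\Theta(\alpha^{1/2}T^{1/2})$, $\widetilde\Theta(\delta^{1/3}T^{2/3})$ or $\Theta(T)$, according to whether the graph is strongly observable, weakly observable or unobservable. Here $\alpha$ is the independence number and $\delta$ is the weak domination number. We give a short, self-contained proof of the whole theorem, with no loss in the logarithmic factors. Both upper bounds come from one regret inequality, and all three lower bounds come from one comparison of two environments. The parameters $\alpha$ and $\delta$ enter through the same experiment: draw vertices independently at random, and count the draws that no other draw observes.
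\end{abstract}

\section{Introduction}

In online learning, a player repeatedly selects one of $K$ actions and tries to lose little more, over $T$ rounds, than the best single action does. How well he can do depends on what he is told after each round. If he sees every loss, his regret can be kept to order $\sqrt{T\ln K}$ \citep{FS97}. If he sees only his own, the rate is $\widetilde\Theta(\sqrt{KT})$ \citep{Auer02}. \citet{MS11} proposed describing the feedback by a graph, in which an edge from $j$ to $i$ means that playing $j$ reveals the loss of $i$. \citet{ACDK15} then determined the minimax regret of every directed graph up to logarithmic factors, including graphs in which an action need not reveal its own loss.

Their theorem is easy to state, but its proof has many parts. The upper bound uses a refined analysis of Hedge for vertices without self-loops, together with an inequality for weighted directed graphs. That inequality is proved by discretizing the weights, blowing up each vertex into a clique, and applying a lemma of \citet{Alon13} that rests on Tur\'an's theorem. The lower bound consists of a theorem of \citet{Alon17} and three further constructions. The main one requires a large independent set that meets every out-neighborhood in few vertices, and this set is extracted using three probability estimates and Tur\'an's theorem again.

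Our goal is a proof that needs none of these parts. It is based on three observations.

The first concerns a sequence of independent random vertices. Call a draw \emph{unseen} if no other draw has an edge to it. At most $\alpha$ unseen draws can have self-loops, where $\alpha$ is the independence number. Summing this fact over all sample sizes gives the weighted graph inequality in a few lines, and in a form that does not involve $K$.

The second is that the player can estimate each loss relative to that of a random \emph{reference action}. The relative loss of the reference itself is known exactly, which saves just the variance that missing self-loops would create. The estimates are nonnegative and follow the same rule at every vertex, and strongly observable graphs need no forced exploration.

The third is that a player with small regret must observe \emph{every} action that might be optimal, while seldom playing actions that are plainly bad. This holds for any set of two or more candidate actions, independent or not. We can therefore apply it to a raw random sample and count the unseen draws, with no special set to construct.

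Later work has sharpened parts of the theorem, and we borrow from it. \citet{ZL19} removed the logarithmic dependence on $T$ for strongly observable graphs, using Tsallis entropy and a special estimate for a loopless vertex of probability above $1/2$. Up to a common shift, our estimator is theirs, applied at a random vertex so that the case distinction disappears. \citet{Eldowa23} obtained better logarithmic factors for undirected graphs. The shortest upper-bound argument we know is the review of \textsc{Exp3} in \citet[Section~3]{Zhang26}, and we use the same form of the Hedge inequality. That argument assumes all self-loops and imports its graph inequality from \citet{Kocak14}. For weakly observable graphs, \citet{Chen21} developed the point of view of fractional domination; their lower bounds still start from an independent set with small out-neighborhoods. Other debts are noted where they arise. The only results we use without proof are elementary inequalities, the chain rule for relative entropy, and Pinsker's inequality.

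Section~\ref{sec:setting} fixes notation and states the theorem. Section~\ref{sec:upper} gives the algorithm and the upper bounds, and Section~\ref{sec:lower} gives the lower bounds. Two standard calculations are written out in Appendix~\ref{sec:app}.

\section{Problem Setting and Main Results}
\label{sec:setting}

The actions are the vertices $V=\{1,\dots,K\}$ of a directed graph $G$, which may have self-loops. We write $j\to i$ if $(j,i)$ is an edge, and then say that $j$ \emph{dominates} $i$. Let $\nin(i)=\{j: j\to i\}$ and $\nout(j)=\{i:j\to i\}$. For weights $w$ on $V$ and a set $S\subseteq V$, we write $w(S)=\sum_{i\in S}w(i)$.

The player knows $G$ and $T$. The environment fixes hidden loss functions $\ell_1,\dots,\ell_T:V\to[0,1]$ in advance. In round $t$ the player picks $I_t\in V$, possibly at random, loses $\ell_t(I_t)$, and is shown $\ell_t(i)$ for every $i\in\nout(I_t)$. His \emph{expected regret} is
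\[
\E\Big[\sum_{t=1}^T\ell_t(I_t)\Big]-\min_{k\in V}\sum_{t=1}^T\ell_t(k).
\]
The \emph{minimax regret} $R(G,T)$ is the infimum over players of the supremum of this quantity over loss sequences.

\subsection{Main Results}

The following notions are those of \citet{ACDK15}.

\begin{definition*}[Observability]
A vertex $i$ is \emph{observable} if some vertex dominates it. It is \emph{strongly observable} if $i\to i$, or if $j\to i$ for all $j\ne i$. A graph is observable, or strongly observable, when each of its vertices is. A vertex or a graph that is observable but not strongly observable is \emph{weakly observable}.
\end{definition*}

\begin{definition*}[Weak Domination and Independence]
Let $W$ be the set of weakly observable vertices. A set $D\subseteq V$ is \emph{weakly dominating} if it contains an in-neighbor of each vertex of $W$, and $\delta$ is the least size of such a set. A set is \emph{independent} if no edge joins two distinct vertices in it, and $\alpha$ is the largest size of such a set.
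\end{definition*}

Thus a vertex of $W$ has no self-loop, is dominated by a second vertex, and is not dominated by a third. In particular, weakly observable graphs have $K\ge3$. The notation $\widetilde\Theta$ hides absolute constants and factors polylogarithmic in $K$ and $T$.

\begin{theorem}[\citealp{ACDK15}]
\label{th:main}
For every feedback graph $G$ with $K\ge2$ vertices and every $T\ge K^3$:
\begin{enumerate}[label=(\roman*),nosep]
\item if $G$ is strongly observable, then $R(G,T)=\widetilde\Theta(\alpha^{1/2}T^{1/2})$;
\item if $G$ is weakly observable, then $R(G,T)=\widetilde\Theta(\delta^{1/3}T^{2/3})$;
\item if $G$ is not observable, then $R(G,T)=\Theta(T)$.
\end{enumerate}
\end{theorem}

This follows from Theorems~\ref{th:upper} and~\ref{th:lower} below and the trivial bound $R(G,T)\le T$. From now on we assume $K\ge2$ and $T\ge K^3$.

\section{The \textsc{Exp3.Ref} Algorithm}
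\label{sec:upper}

Algorithm~\ref{alg} runs exponential weights on estimates $z_t(i)$ of $1+\ell_t(i)-\ell_t(J_t)$, where $J_t$ is a random reference action that is not played. Only differences of losses matter for regret, a familiar principle in partial monitoring \citep{Bartok14}. When $G$ is observable, every $P_t(i)$ is positive because $q_t$ has full support. The estimates can be computed from the feedback, because any unobserved loss is multiplied by zero.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInput{KwParams}{Parameters}
\KwParams{learning rate $\eta>0$, exploration rate $\gamma\in[0,\frac12]$}
Let $u$ be uniform on a smallest weakly dominating set (not needed if $\gamma=0$)\;
\For{$t=1,\dots,T$}{
Let $q_t$ be the distribution with $q_t(i)\propto\exp\big(-\eta\sum_{s<t}z_s(i)\big)$\;
Play $I_t\sim p_t=(1-\gamma)q_t+\gamma u$, and independently draw $J_t\sim q_t$\;
For all $i\in V$, set $P_t(i)=p_t(\nin(i))$, \ $Y_t(i)=\mathbb{I}\{I_t\to i\}/P_t(i)$, and
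\[
z_t(i)=\begin{cases}
\ell_t(i)\,Y_t(i)+\big(1-\ell_t(J_t)\big)\,Y_t(J_t) & \text{if } i\ne J_t,\\
1 & \text{if } i=J_t.
\end{cases}
\]
}
\caption{\textsc{Exp3.Ref}: exponential weights with a random reference}
\label{alg}
\end{algorithm}

\begin{theorem}
\label{th:upper}
For suitable $\eta$ and $\gamma$, the expected regret of Algorithm~\ref{alg} on every loss sequence is at most
\begin{enumerate}[label=(\roman*),nosep]
\item $26\sqrt{\alpha T\ln K\ln T}$ if $G$ is strongly observable;
\item $6(\delta\ln K)^{1/3}T^{2/3}+12\sqrt{KT\ln K}$ if $G$ is weakly observable.
\end{enumerate}
\end{theorem}

Since $T\ge K^3$, we have $\sqrt{KT}\le T^{2/3}$, so these are the upper bounds of Theorem~\ref{th:main}. They also imply the explicit rates in Theorem~2 of \citet{ACDK15}: the first is $O(\sqrt{\alpha T}\ln(KT))$, and the second is $O((\delta\ln K)^{1/3}T^{2/3})$ under that theorem's assumption $T\ge K^3\ln(K)/\delta^2$.

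\subsection{A Second-order Bound for Hedge}

For $x\ge0$, let $\varphi(x)=x^2/(1+\eta x)$. This function is increasing, and
\begin{equation}
\label{eq:phi}
\varphi(x+y)\le\frac{2x^2+2y^2}{1+\eta x+\eta y}\le2\varphi(x)+2\varphi(y).
\end{equation}
The usual potential argument, recalled in Appendix~\ref{sec:app}, gives the following known bound \citep[see, e.g.,][]{Zhang26}.

\begin{lemma}
\label{lem:hedge}
Let $z_1,\dots,z_T:V\to[0,\infty)$, and define $q_t$ from them as in Algorithm~\ref{alg}. For every $k\in V$,
\[
\sum_{t=1}^T\big(\langle q_t,z_t\rangle-z_t(k)\big)\le\frac{\ln K}{\eta}+\eta\sum_{t=1}^T\sum_{i\in V}q_t(i)\,\varphi(z_t(i)).
\]
\end{lemma}

\subsection{Counting Unseen Draws}

\begin{definition*}[Unseen Positions]
In a sequence of vertices $x_1,\dots,x_m$, with repetitions allowed, position $a$ is \emph{unseen} if there is no position $b\ne a$ with $x_b\to x_a$.
\end{definition*}

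\begin{lemma}
\label{lem:graph}
Let $q$ be a distribution on $V$ and let $Q(i)=q(\nin(i))$. For every $\eta>0$,
\[
\sum_{i\,:\,i\to i}\frac{q(i)}{Q(i)+\eta}\le\alpha\ln\Big(1+\frac1\eta\Big).
\]
\end{lemma}

\begin{proof}
Draw $x_1,\dots,x_m$ independently from $q$, and consider the unseen positions that hold a vertex with a self-loop. The vertices in these positions are distinct, because of the loops, and no edge joins two of them. So there are at most $\alpha$ such positions. Taking expectations,
\[
m\sum_{i\,:\,i\to i}q(i)\big(1-Q(i)\big)^{m-1}\le\alpha .
\]
Divide by $m(1+\eta)^m$ and sum over $m\ge1$. The lemma follows, since
\[
\sum_{m\ge1}\frac{(1-Q(i))^{m-1}}{(1+\eta)^m}=\frac1{Q(i)+\eta}
\qquad\text{and}\qquad
\sum_{m\ge1}\frac1{m(1+\eta)^m}=\ln\Big(1+\frac1\eta\Big). \qedhere
\]
\end{proof}

This takes the place of Lemma~5 of \citet{ACDK15} and Lemma~1 of \citet{Kocak14}. Sampling vertices and discarding conflicts is the classical alteration method \citep[Chapter~3]{AS08}. Expanding an inverse probability as a geometric series also underlies the resampling technique of \citet{NB16}.

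\subsection{Proof of Theorem~\ref{th:upper}}

\begin{proof}
Fix a round, write $\E_t$ for expectation given the past, and drop the index $t$ elsewhere. Since $\E_t[Y(i)]=1$ and $J$ is drawn independently of $I$, we have $\E_t[z(i)\mid J]=1+\ell(i)-\ell(J)$ for every $i$, including $i=J$. Hence, for every $k\in V$,
\begin{equation}
\label{eq:first}
\E_t\big[\langle q,z\rangle-z(k)\big]=\langle q,\ell\rangle-\ell(k)\ge\E_t[\ell(I)]-\ell(k)-\gamma .
\end{equation}
Next, $Y(i)$ equals $1/P(i)$ with probability $P(i)$ and is zero otherwise, so $\E_t[\varphi(Y(i))]=1/(P(i)+\eta)$. We have $\varphi(z(J))\le1$, and $z(i)\le Y(i)+Y(J)$ for $i\ne J$. By \eqref{eq:phi},
\begin{equation}
\label{eq:second}
\begin{aligned}
\E_t\Big[\sum_i q(i)\varphi(z(i))\Big]
&\le1+\sum_i\sum_{j\ne i}q(i)q(j)\Big(\frac2{P(i)+\eta}+\frac2{P(j)+\eta}\Big)\\
&=1+4\sum_i\frac{q(i)(1-q(i))}{P(i)+\eta}.
\end{aligned}
\end{equation}
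We split the last sum by the type of vertex, using $P(i)\ge Q(i)/2$, where $Q(i)=q(\nin(i))$.
\begin{itemize}[nosep]
\item Vertices with self-loops contribute at most $2A$, where $A=\min\{K,\,\alpha\ln(1+1/\eta)\}$. This follows from $Q(i)\ge q(i)$ and from Lemma~\ref{lem:graph}.
\item The other strongly observable vertices have $Q(i)=1-q(i)$, so together they contribute at most $2$.
\item Weakly observable vertices have $P(i)\ge\gamma/\delta$, so together they contribute at most $\delta/\gamma$.
\end{itemize}
Take expectations in Lemma~\ref{lem:hedge}, with $k$ the best action, and insert \eqref{eq:first} and \eqref{eq:second}. The expected regret is at most
\begin{equation}
\label{eq:master}
\gamma T+\frac{\ln K}{\eta}+\eta T\Big(9+8A+\frac{4\delta}{\gamma}\Big),
\end{equation}
where the term $4\delta/\gamma$ is absent if $G$ is strongly observable.

For (i), take $\gamma=0$ and $\eta=\sqrt{\ln K/(\alpha T\ln T)}$. Then $1/\eta\le T^{3/2}$, so $A\le2\alpha\ln T$, and \eqref{eq:master} is at most $(\ln K)/\eta+25\eta\alpha T\ln T$. This is the stated bound.

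For (ii), take $\eta=\min\big\{\delta^{-1/3}((\ln K)/T)^{2/3},\ \sqrt{(\ln K)/(KT)}\big\}$ and $\gamma=\sqrt{\eta\delta}$. This choice is allowed, as $\gamma^3\le(\delta\ln K)/T\le(\ln K)/K^2\le1/8$ for $K\ge3$. Now \eqref{eq:master} is at most $(\ln K)/\eta+5\gamma T+11\eta KT$, which gives the stated bound.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

The following bounds agree with those of \citet{ACDK15} up to absolute constants.

\begin{theorem}
\label{th:lower}
The minimax regret $R(G,T)$ is at least
\begin{enumerate}[label=(\roman*),nosep]
\item $\frac1{32}\sqrt{\alpha T}$ for every $G$;
\item $\frac1{32}(\delta/\ln^2K)^{1/3}\,T^{2/3}$ if $G$ is weakly observable;
\item $\frac1{16}T$ if $G$ is not observable.
\end{enumerate}
\end{theorem}

All three follow from one lemma, which turns a player into a system of weights on the vertices. Its proof is a change of measure in the style of \citet{Auer02}. Reading play counts as a fractional dominating set is an idea familiar from stochastic bandits with side observations \citep{Bucc14}.

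\begin{lemma}
\label{lem:weights}
Suppose some player has expected regret at most $R$ on every loss sequence, where $0<R\le T/16$, and let $M=T^2/(512R^2)$. Then for every $S\subseteq V$ with $|S|\ge2$ there are nonnegative weights $n$ on $V$ such that
\[
n(V)=T,\qquad n(V\setminus S)\le2R,\qquad n(\nin(i))\ge M\quad\text{for all } i\in S.
\]
\end{lemma}

\begin{proof}
If the losses $\ell_t(v)$ are independent Bernoulli variables with means $\mu(v)$, then averaging the regret guarantee over the losses gives
\begin{equation}
\label{eq:gaps}
\sum_{v\in V}\big(\mu(v)-\min\mu\big)\,\E[\text{number of plays of }v]\le R .
\end{equation}
Let $\mu$ equal $\frac12$ on $S$ and $1$ elsewhere, and let $n(v)$ be the expected number of plays of $v$ under $\mu$. Then $n(V)=T$, and \eqref{eq:gaps} gives $n(V\setminus S)\le2R$.

Fix $i\in S$ and put $\epsilon=4R/T\le\frac14$. We form $\mu'$ by changing only the mean of $i$. If $n(i)\le T/2$, lower it by $\epsilon$ and let $B=V\setminus\{i\}$. Otherwise, raise it by $\epsilon$ and let $B=\{i\}$. In both cases $n(B)\ge T/2$. Also, under $\mu'$ every action in $B$ is worse than the best by at least $\epsilon$; in the second case this uses $|S|\ge2$. By \eqref{eq:gaps}, the expected number of plays in $B$ under $\mu'$ is at most $R/\epsilon=T/4$.

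Let $\mathbb P$ and $\mathbb P'$ be the laws of the sequence of actions and observations under $\mu$ and $\mu'$. The fraction of rounds spent in $B$ lies in $[0,1]$, and its means under these laws differ by at least $\frac14$. So their total variation distance $d$ is at least $\frac14$. Pinsker's inequality and the chain rule (see Appendix~\ref{sec:app}) now give
\begin{equation}
\label{eq:kl}
\tfrac18\le2d^2\le\KL(\mathbb P\,\|\,\mathbb P')\le4\epsilon^2\,n(\nin(i)).
\end{equation}
Hence $n(\nin(i))\ge1/(32\epsilon^2)=M$.
\end{proof}

It remains to choose the sets $S$. For part (ii) we keep the pairing of greedy covering \citep{Lovasz75} with random sampling from Lemma~8 of \citet{ACDK15}, but we need only two expectations from the sample.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $R>0$ bound the expected regret of some player on all loss sequences. It suffices to prove the three bounds for $R$. If $R>T/16$ they all hold, since $\alpha,\delta\le T$. So assume $R\le T/16$, and let $M$ be as in Lemma~\ref{lem:weights}.

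\medskip\noindent\emph{Part (iii).}
The lemma with $S=V$ shows that every vertex has an in-neighbor. Thus $R\le T/16$ is impossible when $G$ is not observable.

\medskip\noindent\emph{Part (i).}
If $\alpha\ge2$, apply the lemma to a largest independent set $S$, and pick $i\in S$ with $n(i)\le T/\alpha$. Since $\nin(i)\subseteq\{i\}\cup(V\setminus S)$,
\[
M\le T/\alpha+2R .
\]
This also holds if $\alpha=1$, because $S=V$ gives $M\le T$. Hence $M\le2T/\alpha$ or $M\le4R$. In the first case $R\ge\sqrt{\alpha T}/32$. In the second, $R\ge T^{2/3}/13\ge\sqrt{\alpha T}/13$, since $T\ge\alpha^3$.

\medskip\noindent\emph{Part (ii).}
Put $\rho=2R/M=2^{10}R^3/T^2$. Given any sequence $x_1,\dots,x_m$ in $W$, let $Z$ be its number of unseen positions. Let $L_v$ be the number of positions $a$ with $v\to x_a$, and let $L=\max_{v\in V}L_v$. We claim that
\begin{equation}
\label{eq:ZL}
Z\le\rho L .
\end{equation}
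Let $S$ be the set of vertices in the sequence. If there is only one, add to $S$ another vertex that does not dominate it, as weak observability allows. Vertices of $W$ have no self-loops, so for an unseen position $a$ all in-neighbors of $x_a$ lie outside $S$. With the weights that Lemma~\ref{lem:weights} provides for $S$,
\[
ZM\le\sum_{a\text{ unseen}}n(\nin(x_a))\le\sum_{v\notin S}n(v)L_v\le2RL ,
\]
which proves \eqref{eq:ZL}.

Now take any nonempty $U\subseteq W$, and let $\beta\in(0,1]$ be the largest fraction of $U$ dominated by a single vertex of $G$. Draw $x_1,\dots,x_m$ independently and uniformly from $U$, with $m=\lceil1/(2\beta)\rceil$, so that $(m-1)\beta\le\frac12$. For $b\ne a$, the event $x_b\to x_a$ has probability at most $\beta$. Each position is therefore unseen with probability at least $\frac12$, and
\[
\E[Z]\ge\frac m2\ge\frac1{4\beta}.
\]
Each $L_v$ is binomial with $m$ trials and success probability at most $\beta$, so by Jensen's inequality
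\[
2^{\E[L]}\le\sum_{v\in V}\E\big[2^{L_v}\big]\le K(1+\beta)^m\le2\sqrt e\,K\le4K .
\]
As $K\ge3$, this gives $\E[L]\le4\ln K$. Taking expectations in \eqref{eq:ZL}, we obtain $1\le1/\beta\le h$, where $h=16\rho\ln K$.

We have shown that for every nonempty subset of $W$, some vertex dominates at least a $1/h$ fraction of it. Starting from $W$, repeatedly choose such a vertex and delete what it dominates. After $k\ge1$ steps fewer than $Ke^{-k/h}$ vertices remain. Consequently
\[
\delta\le\lceil h\ln K\rceil\le2h\ln K=\frac{2^{15}R^3\ln^2K}{T^2},
\]
and solving for $R$ gives (ii).
\end{proof}

\appendix

\section{Additional Proofs}
\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:hedge}}

Let $\Phi_t=\sum_i\exp\big(-\eta\sum_{s<t}z_s(i)\big)$. For $x\ge0$ we have $e^{-\eta x}\le1/(1+\eta x)=1-\eta x+\eta^2\varphi(x)$. Together with $\ln y\le y-1$, this gives
\[
\ln\frac{\Phi_{t+1}}{\Phi_t}=\ln\sum_iq_t(i)e^{-\eta z_t(i)}\le-\eta\langle q_t,z_t\rangle+\eta^2\sum_iq_t(i)\varphi(z_t(i)).
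\]
Sum over $t$, use $\Phi_1=K$ and $\ln\Phi_{T+1}\ge-\eta\sum_tz_t(k)$, and divide by $\eta$. \qed

\subsection{Proof of Inequality~\eqref{eq:kl}}

Pinsker's inequality states that two laws at total variation distance $d$ have relative entropy at least $2d^2$. The chain rule states that the relative entropy between two laws of a sequence is the sum of the relative entropies of the successive conditional laws, averaged under the first law. For both, see \citet{CT06}.

Given the past, $I_t$ has the same law under $\mathbb P$ and $\mathbb P'$. Given the past and $I_t$, the observed losses are independent, and only $\ell_t(i)$ can differ in law. That loss is observed exactly when $I_t\in\nin(i)$. Therefore
\[
\KL(\mathbb P\,\|\,\mathbb P')=\sum_{t=1}^T\mathbb P(I_t\to i)\,\KL\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12\pm\epsilon)\big)=n(\nin(i))\cdot\frac12\ln\frac1{1-4\epsilon^2}.
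\]
The last factor is at most $2\epsilon^2/(1-4\epsilon^2)\le4\epsilon^2$, since $\epsilon\le\frac14$. \qed

\end{document}
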